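# A Cubic Law for the Sensitivity of $L^1$ Local Linear Regression under General High-Dimensional Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile-based modal regression differentiates an $L^1$ fit with respect to its level, and cross-validation recomputes the fit without one observation. Both operations add a small linear term to the criterion. We determine how far the fit then moves. We consider kernel-weighted quantile regression with $N$ local observations and $d\to\infty$ regressors, $d\le N^{1/20}$, at a level randomized on the scale $N^{-3/4}$. The regressors may be non-Gaussian and dependent. They need subexponential marginals, a norm of order $\sqrt d$ and mild smoothness, and the weights and the response density must be regular. For a linear term of size $s$, with $\log^4d\le s\le N^{1/10}$, the displacement obeys an explicit asymptotic equation and has order $\max(d^{1/3}s^{2/3},s)/N$. In this range, the usual linearization is valid if and only if $s/d\to\infty$. We deduce the bandwidth threshold for the estimated quantile derivative. We also show that deleting one observation moves the fit by order $d^{2/3}/N$ rather than $d^{1/2}/N$, and that the jackknife overstates the total variance by a factor of order at least $d^{1/3}$.

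**Keywords:** quantile derivative; conditional mode; local linear method; functional data; jackknife; Poisson hyperplanes

**MSC:** 62G08; 62G20; 62G09; 60D05

## 1. Introduction

The conditional mode can be located by minimizing the derivative of the conditional quantile function. This approach was developed in [3,4] from the regression quantiles of [2]. Almulhim et al. [1] carried it to functional covariates, using a local linear $L^1$ fit with one regressor. Their procedure perturbs the fit in two ways. The level is shifted to form a difference quotient, and observations are deleted to select bandwidths. Richer local models for curves need many regressors, so one needs to know how the fit responds to these perturbations when the dimension is large.

The usual tool is the Bahadur representation, which is available in increasing dimension [5]. Sharper approximations are known in fixed dimension [6]. The Bahadur remainder is far larger than the effect of one observation, and it leads to wide bandwidths in [1,3,4]. At the finest scale, Knight [7] obtained the fixed-dimensional limit law of the interpolated covariates. When the dimension is proportional to the sample size, exact asymptotics describe a single robust or quantile fit under Gaussian design [8–10]. The jackknife is known to be inconsistent for the sample median [11], and to be inflated by a constant factor for high-dimensional least squares [12]. To our knowledge, this literature does not give the size of the displacement of a quantile fit with many regressors.

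We show that the displacement is governed by a cubic equation. Under the conditions of Section 3, let a linear term $\xi$ with $\log^4d\le|\xi|=o(d)$ move the coefficients by $\vartheta/N$. Then
$$
\int \frac{|x^\top\vartheta|^3}{3\,x^\top J^{-1}x}\,f_0\,dP=(1+o_P(1))\,\xi^\top J^{-1}\xi . \tag{1}
$$
Here $P$ is the local law of the data, $f_0$ is the conditional density at the population fit, and $J$ is the population Hessian. The linear approximation $J^{-1}\xi$ is a vanishing part of $\vartheta$. The result allows kernel weights, heteroscedasticity, misspecification and dependent non-Gaussian regressors.

The proof replaces the criterion near its minimum by a stationary Poisson model. In that model we establish an exact identity, valid in every dimension and for every design with finite nonsingular second moments. Several ideas are borrowed. Inserting one observation is the cavity method, as in [8]. Comparing the longitudinal and total increments of a gradient field comes from turbulence theory [15]. Our count of active constraints is a stopping-set argument in the spirit of [16,17]. Cubic growth around a random optimum was predicted for combinatorial problems in [13], and related piecewise linear models are studied in [14].

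Section 2 defines the estimator and its perturbations. The results are in Section 3 and are discussed in Section 4. Appendix A contains the intermediate proofs.

## 2. The $L^1$ Local Linear Estimator and Its Perturbations

Consider i.i.d. pairs $(F_i,R_i)$, where $F_i$ lies in a semi-metric space and $R_i$ is real. Fix a ball centered at a curve $\mathfrak F$, and condition on the number $N$ of curves that fall in it. Each of these has a kernel weight $K_i$ and a vector $z_i\in\mathbb R^d$ of features, such as basis coefficients of $F_i-\mathfrak F$. The triples $(K_i,z_i,R_i)$, $i\le N$, are i.i.d. with a law $P$ that may depend on $N$.

By affine equivariance, we take $\mathbb Ez=0$ and $\mathbb Ezz^\top=I$. Put $x=(1,z)$ and $p=d+1$. With $\rho_q(t)=t(q-\mathbf 1_{t<0})$, define
$$
L_q(\theta)=\sum_{i=1}^NK_i\,\rho_q(R_i-x_i^\top\theta),\qquad 
\widehat\theta_q(\xi)\in\arg\min_\theta\{L_q(\theta)-\xi^\top\theta\}.
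$$
We call $\xi$ a *tilt*. The estimator is $\widehat\theta_q=\widehat\theta_q(0)$. In [1] the only feature is the distance to $\mathfrak F$. Ordinary quantile regression corresponds to $K\equiv1$ on the whole space.

A change of level is exactly a tilt:
$$
\widehat\theta_{q+b}=\widehat\theta_q(Nb\,\bar x),\qquad \bar x=N^{-1}\sum_iK_ix_i. \tag{2}
$$
The estimated quantile derivative at $x$ is $x^\top\widehat\theta{}'_q$, where
$$
\widehat\theta{}'_q=(\widehat\theta_{q+b}-\widehat\theta_{q-b})/(2b).
$$
Adding or deleting an observation is also a tilt, as long as its residual keeps its sign. We write $\widehat\theta_q^{(-i)}$ for the fit without observation $i$.

## 3. Main Results

Fix $q_0\in(0,1)$ and $C_0\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on these. We write $A\asymp_PB$ if $cB\le A\le CB$ with probability tending to one.

**(B1)** $C_0^{-1}\le K\le C_0$, $d\to\infty$ and $d\le N^{1/20}$.

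**(B2)** The design satisfies:

- $\mathbb E\exp(|v^\top z|/C_0)\le2$ for all unit vectors $v$;
- $P(|z|^2\notin[d/C_0,C_0d])\le C_0d^{-2}$;
- for $|v|\le d^{-2}$, the laws of $(K,Kz)$ and $(K,Kz+v)$ are within $1/2$ in total variation.

**(B3)** The conditional density $f(\cdot|K,z)$ of $R$ is $C_0$-Lipschitz. There is $\theta_0$ such that $\mathbb E[K(q_0-\mathbf 1_{R<x^\top\theta_0})x]=0$ and $f_0:=f(x^\top\theta_0|K,z)\ge C_0^{-1}$ almost surely.

**(B4)** $q=q_0+N^{-3/4}\gamma_0$, where $\gamma_0$ is standard normal and independent of the data.

Condition (B3) does not require linear conditional quantiles. Condition (B4) removes the lattice effect of the intercept, and its size is far below the sampling error.

For the uniform kernel and large $d$, (B2) holds for independent, uniformly subexponential coordinates whose densities have uniformly bounded variation. It also holds for every isotropic log-concave density $\pi$. The first two requirements follow from Borell's lemma and from the bound $P(||z|-\sqrt d|>\sqrt d/2)\le Ce^{-c\sqrt d}$ of [19]. For the third, $\pi(a)\ge e^{-Cd}\sup\pi$ when $|a|\le1/9$ [20]. Hence $\pi((1-t)z+ta)\ge e^{-Cdt}\pi(z)$, so the laws of $z$ and $(1-t)z+ta$ are within $O(dt)$. Apply this with $t=9d^{-2}$, for $a=0$ and $a=v/t$. In particular, (B2) covers nondegenerate linear scores of a Gaussian process conditioned on a seminorm ball.

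Put $J=\mathbb E[Kf_0xx^\top]$, so that $cI\preceq J\preceq CI$, and define
$$
\mathcal E(\vartheta)=\int\!\!\int_0^K\big(|x^\top\vartheta|-u\,x^\top J^{-1}x\big)_+^2\,du\;f_0\,dP .
$$

**Theorem 1.** *Assume (B1)–(B4). Let $\xi_1,\xi_2$ be deterministic, of norm at most $N^{1/10}$, and suppose that $\xi=\xi_2-\xi_1$ satisfies $|\xi|\ge\log^4d$. Put $\vartheta=N(\widehat\theta_q(\xi_2)-\widehat\theta_q(\xi_1))$. Then, in probability,*
$$
\frac{\mathcal E(\vartheta)}{\xi^\top J^{-1}\xi}\to1,\qquad \frac{\xi^\top\vartheta}{\xi^\top J^{-1}\xi}\to1 . \tag{3}
$$
*Moreover:*

*(i) $|\vartheta|\asymp_P\max(d^{1/3}|\xi|^{2/3},|\xi|)$;*

*(ii) if $|\xi|=o(d)$, then (1) holds;*

*(iii) $\vartheta=J^{-1}\xi+o_P(|\xi|)$ if and only if $|\xi|/d\to\infty$.*

*The conclusions persist if the two tilts are changed by data-dependent vectors of norm $O_P(N^{-1/4})$.*

The derivative of the population coefficient with respect to the level is $\theta'=J^{-1}\mathbb E[Kx]$. Note that $|\widehat\theta{}'_q-\theta'|$ is the root mean square error of the quantile derivative over the local design.

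**Corollary 1.** *Assume (B1)–(B4) and $\log^5d\le Nb\le N^{1/11}$. Then $|\widehat\theta{}'_q-\theta'|\to0$ in probability if and only if $Nb/d\to\infty$. If $Nb/d\to0$, then*
$$
|\widehat\theta{}'_q-\theta'|\asymp_P\big(d/(Nb)\big)^{1/3},
$$
*and, with probability tending to one, $x^\top\widehat\theta{}'_q<0$ on a set of $P$-measure at least $c$.*

**Corollary 2.** *Assume (B1)–(B4), and let $\widehat\Sigma_{\rm jack}$ be the delete-one jackknife covariance matrix. Then*
$$
|\widehat\theta_q^{(-1)}-\widehat\theta_q|\asymp_P d^{2/3}/N,\qquad 
\mathbb P\big(\operatorname{tr}\widehat\Sigma_{\rm jack}\ge c\,d^{4/3}/N\big)\to1,
$$
*whereas $|\widehat\theta_q-\theta_0|^2=O_P(d/N)$.*

These results rest on the following model. Let $\mu$ be a symmetric probability on $\mathbb R^p\setminus\{0\}$ with $\int ww^\top d\mu=I$. Take independently:

- vectors $(a_1,\dots,a_p)$ with law $\det(a_1,\dots,a_p)^2\mu^{\otimes p}/p!$;
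- uniform variables $u_1,\dots,u_p$ on $[0,1]$;
- a Poisson process $\{(w_i,y_i)\}$ with intensity $\nu=2\mu(dw)\,dy$ on $\{y>0\}$.

Define
$$
\Phi(\theta)=\sum_{j=1}^p\big[(a_j^\top\theta)_+-u_ja_j^\top\theta\big]+\sum_i(w_i^\top\theta-y_i)_+,\qquad V(\xi)=\max_\theta\{\xi^\top\theta-\Phi(\theta)\},
$$
and let $\Theta(\xi)$ be the maximizer. Thus $\Theta=\nabla V$ almost everywhere, $V(0)=0$ and $\Theta(0)=0$. From now on, $w\sim\mu$ is independent of $\Phi$. Set
$$
\mathcal N(\theta)=\int\!\!\int_0^1(|w^\top\theta|-u|w|^2)_+^2\,du\,d\mu,\qquad g(t)=t^2\min(t/p,1).
$$
Also put $r=\max(p^{1/3}|\xi|^{2/3},|\xi|)$ and $u_*=\min(r/p,1)$, so that $g(r)=r^2u_*=|\xi|^2$. We use the condition

**(D)** $\int e^{|v^\top w|/C}d\mu\le2$ for all unit $v$, and $\mu(|w|^2\notin[p/C,Cp])\le Cp^{-2}$.

Under (D), the Paley–Zygmund inequality gives $\mu(|w^\top\theta|\ge|\theta|/2)\ge c$. By Cauchy–Schwarz, the vectors with $|w|^2<p/C$ contribute at most $C|\theta|^2/p$ to $\mathcal N(\theta)$. Hence, for large $p$,
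$$
c\,g(|\theta|)\le\mathcal N(\theta)\le C\,g(|\theta|)\qquad(|\theta|\ge1). \tag{4}
$$

**Theorem 2.** *(i) For every $p$, $\mu$ and $\xi$,*
$$
2\,\mathbb E\int_0^1\big(w^\top\Theta(\xi-uw)\big)_+^2\,du=|\xi|^2, \tag{5}
$$
*and $\mathbb E|w^\top\Theta(\xi)|\le4r$.*

*(ii) Along any sequence satisfying (D), $p\to\infty$ and $|\xi|\ge c\log^4p$, both $\mathcal N(\Theta(\xi))/|\xi|^2$ and $\xi^\top\Theta(\xi)/|\xi|^2$ tend to $1$ in $L^1$.*

The next proposition connects this model with the data. Put $c_0=\mathbb E[f_0/K]$, and let $\mu$ be the symmetrized law of $c_0^{1/2}J^{-1/2}Kx$ under $(c_0K)^{-1}f_0\,dP$. It is isotropic and satisfies (D).

**Proposition 1.** *Under (B1)–(B4), $|\widehat\theta_q-\theta_0|=O_P(\sqrt{d/N})$. Moreover, there is a coupling under which, with probability tending to one,*
$$
c_0N\big[L_q(\widehat\theta_q+\vartheta/N)-L_q(\widehat\theta_q)\big]=\Phi(c_0^{1/2}J^{1/2}\vartheta)\quad\text{for all }|\vartheta|\le N^{3/20}.
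$$

**Proof of Theorem 1.** Put $\tilde\xi_j=c_0^{1/2}J^{-1/2}\xi_j$. By Lemma A2, $|\Theta(\tilde\xi_j)|=O_P(N^{1/10})$. Proposition 1 and convexity therefore give, with probability tending to one,
$$
c_0^{1/2}J^{1/2}\vartheta=\Theta(\tilde\xi_2)-\Theta(\tilde\xi_1).
$$
By Lemma A1(d), this remains true after the permitted changes of the tilts. By Lemma A1(a), the right side has the law of $\Theta(\tilde\xi)$, where $\tilde\xi=\tilde\xi_2-\tilde\xi_1$. Since $\mathcal N(c_0^{1/2}J^{1/2}\vartheta)=c_0\mathcal E(\vartheta)$, Theorem 2 yields (3). Claim (i) follows from (4).

For (ii), write $\ell=x^\top J^{-1}x\ge c$. The inner integral in $\mathcal E$ equals
$$
\big(|x^\top\vartheta|^3-(|x^\top\vartheta|-K\ell)_+^3\big)/(3\ell).
$$
The subtracted term contributes $O(|\vartheta|^4d^{-2})$ on $\{|z|^2\ge d/C_0\}$. By Hölder's inequality, it contributes $O(|\vartheta|^3d^{-3/2})$ elsewhere. Both are $o_P(|\xi|^2)$.

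For (iii), note that $|\theta|^2-Cp|\theta|\le\mathcal N(\theta)\le|\theta|^2$. If $|\xi|/d\to\infty$, then $|\Theta(\tilde\xi)|^2$ and $\tilde\xi^\top\Theta(\tilde\xi)$ are both equivalent to $|\tilde\xi|^2$, so $\Theta(\tilde\xi)=\tilde\xi+o_P(|\xi|)$. Conversely, this expansion forces $\mathcal N(\tilde\xi)\sim|\tilde\xi|^2$, because $\sqrt{\mathcal N}$ is $1$-Lipschitz. But
$$
|\tilde\xi|^2-\mathcal N(\tilde\xi)\ge c\,\mathbb E\min\big((w^\top\tilde\xi)^2,|w|^2|w^\top\tilde\xi|\big)\ge c\min(|\tilde\xi|^2,p|\tilde\xi|).
$$
Hence $|\xi|/d\to\infty$. $\square$

## 4. On the Scope of the Contribution

- **Comparison with existing approaches**

In [1], the error of the derivative is bounded by dividing a uniform quantile error by $b$. This requires $Nb^2$ to be large. Corollary 1 examines the increments directly and locates the transition at $Nb\asymp d$. It concerns the error over the local design, and not the error at one prescribed curve. At the weighted centroid, the second limit in (3) shows that the derivative is consistent throughout the stated range.

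- **On the constant**

Equation (1) is exact for every admissible design. Suppose, for example, that $K=1$, $z$ is standard Gaussian and $f_0$ is constant. By Lemma A3(a), the intercept of $\vartheta$ is $O_P(|\xi|)$, which is negligible when $|\xi|=o(d)$. Then (1) becomes
$$
f_0|\vartheta|=(1+o_P(1))\,(9\pi/8)^{1/6}d^{1/3}|\xi|^{2/3}.
$$

- **On the assumptions**

Some condition like (D) is necessary. If $\mu$ is uniform on the vectors $\pm\sqrt p\,e_j$, then $\Theta(te_1)=0$ with probability $1-t/\sqrt p$ for $0\le t\le\sqrt p$. The exponents $1/20$ and $1/10$ come only from Proposition 1 and are not optimized. We make no claim for $d$ proportional to $N$.

## Appendix A. Proofs of Intermediate Results

We call each hinge in $\Phi$ a *row*, including the $p$ hinges through the origin. At a given tilt, the *coefficient* of a row is the number in $[0,1]$ that multiplies its vector in the optimality equation. If $U_i$ are the coefficients of the Poisson rows at tilt $\xi$, that equation gives
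$$
V(\xi)=\sum_iy_iU_i. \tag{A1}
$$
Adding a row $(w^\top\theta-y)_+$ changes $V$ into
$$
V^+(\xi)=\min_{0\le u\le1}\{V(\xi-uw)+uy\}.
$$
For almost every $y$, the coefficient of the new row and the new solution satisfy
$$
U_y=\int_0^1\mathbf 1\{w^\top\Theta(\xi-uw)>y\}\,du,\qquad \Theta_y^+\in\partial V(\xi-U_yw). \tag{A2}
$$
We use the Mecke formula [18]. It states that the expected sum over ordered $k$-tuples of distinct Poisson points equals the integral, against the $k$-fold intensity, of the expectation with those points added.

**Lemma A1.** *For every $\mu$, the following hold.*

*(a) For each $\xi$, $\Theta(\xi)$ is almost surely unique, and $\theta\mapsto\Phi(\Theta(\xi)+\theta)-\Phi(\Theta(\xi))-\xi^\top\theta$ has the law of $\Phi$. In particular, $\Theta$ has stationary increments. On a fixed segment it is almost surely a step function, and at each jump $\partial V$ is the segment joining the two adjacent values.*

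*(b) Let $G\ge0$ be a functional of an unoriented row and a convex function modulo constants. If $G$ is invariant under joint translations in $\theta$, then*
$$
\mathbb E\sum_{\rm rows}G({\rm row},\Phi)=\mathbb E\int_{\mathbb R}G\big((w,y),\Phi+(w^\top\cdot-y)_+\big)\,dy .
$$

*(c) $\Theta(\xi)$ has all moments, locally uniformly in $\xi$. Also, $\Theta(k\xi)/k\to\xi$ in $L^2$, $\mathbb E\Theta(\xi)=\xi$ and $\mathbb EV(\xi)=|\xi|^2/2$.*

*(d) $\Theta$ is constant on a given ball of radius $\varepsilon$ with probability at least $1-2p\varepsilon$.*

**Proof of Lemma A1.** In this proof, constants may depend on $\mu$. By compactness, there are finitely many sets of positive $\mu$-measure such that each unit vector $v$ satisfies $v^\top w\ge c$ on one of them. Counting the rows with $y\le ct/2$ in each set gives
$$
\mathbb P\Big(\inf_{|\theta|=t}\sum_i(w_i^\top\theta-y_i)_+<c't^2\Big)\le Ce^{-c't}.
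$$
This proves the existence of solutions and the moment bounds.

Let $\mathbb M$ be the $\sigma$-finite law, modulo constants, of
$$
\Psi(\theta)=\sum_i(w_i^\top\theta-y_i)_+-\zeta^\top\theta,
$$
where $\zeta$ is distributed according to Lebesgue measure. It is invariant under tilts. Identify $(w,y)$ with $(-w,-y)$, so that the rows have intensity $\mu\otimes dy$ on $y\in\mathbb R$. This process is invariant under translations in $\theta$, and reorienting a row only changes $\zeta$. Hence $\mathbb M$ is also translation invariant.

Almost surely, each vertex of the hyperplane arrangement lies on exactly $p$ hyperplanes. The subdifferentials at the vertices are parallelotopes, which form a locally finite tiling. For almost every $\zeta$, a given tilt is interior to a tile, and a given segment avoids all faces of codimension two.

Apply the Mecke formula to the $p$ rows through the minimizer $\theta^*$ of $\Psi$. Change variables from their heights and $\zeta$ to $\theta^*$ and their coefficients. The Jacobian is $\det(a_1,\dots,a_p)^2$. Thus, under $\mathbb M$, the pair formed by $\theta^*$ and the recentered function has law $\mathrm{Leb}\otimes\mathrm{Law}(\Phi)$. Consequently, for a probability density $\pi$ and translation-invariant functionals $G$ and $\delta$,
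$$
\mathbb EG(\Phi)=\int G(\Psi)\,\pi(\theta^*+\delta(\Psi))\,d\mathbb M. \tag{A3}
$$
For (a), choose $\theta^*+\delta$ to be the minimizer after the tilt $\xi$, and use the tilt invariance of $\mathbb M$. For (b), use (A3) with $\delta=0$, and apply the Mecke formula under $\mathbb M$. Measure the height of the added row from the old minimizer. The resulting displacement of the minimizer is translation invariant, so (A3) removes $\pi$ again.

The law of large numbers gives $\Phi(k\theta)/k^2\to|\theta|^2/2$. By convexity, $\Theta(k\xi)/k\to\xi$ in probability. By (a), this is an average of a stationary sequence with all moments. So the convergence holds in $L^2$, and $\mathbb E\Theta(\xi)=\xi$. Integration along $[0,\xi]$ gives $\mathbb EV(\xi)$.

For (d), we may center the ball at $0$. Let $(a_j^*)$ be the basis dual to $(a_j)$. The solution is constant on the ball if $\min(u_j,1-u_j)>\varepsilon|a_j^*|$ for all $j$. Now $\det(a_1,\dots,a_p)^2|a_j^*|^2$ is the squared volume spanned by the other $p-1$ vectors, whose integral under $\mu^{\otimes p}$ is $p!$. Hence $\mathbb E|a_j^*|^2\le1$, and a union bound concludes. $\square$

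**Proof of Theorem 2(i).** By (A1), (A2) and the Mecke formula,
$$
\frac{|\xi|^2}2=\mathbb EV(\xi)=2\,\mathbb E\int_0^\infty yU_y\,dy=\mathbb E\int_0^1(w^\top\Theta(\xi-uw))_+^2\,du .
$$
This is (5). Now put
$$
D=w^\top\Theta(\xi),\qquad S(u)=w^\top(\Theta(\xi)-\Theta(\xi-uw)). \tag{A4}
$$
The function $S$ is nonnegative and nondecreasing, and $\mathbb ES(u)=up$. By (5), $u_*\mathbb E(D-S(u_*))_+^2\le|\xi|^2/2$. Therefore, for $\xi\ne0$,
$$
\mathbb E|D|=2\,\mathbb ED_+\le2u_*p+\sqrt2\,|\xi|u_*^{-1/2}\le4r.\qquad\square
$$

Call a Poisson row *active* if it belongs to $Z(\Theta(\xi))$, where $Z(\theta)=\{(w,y):0<y\le w^\top\theta\}$.

**Lemma A2.** *(a) For every bounded measurable $\kappa\ge-1/2$,*
$$
\mathbb E\Big[\prod_{\rm active}(1+\kappa(w_i,y_i))\,\exp\Big(-\int_{Z(\Theta(\xi))}\kappa\,d\nu\Big)\Big]\le1 .
$$
*(b) Under (D), for all $t>0$,*
$$
\mathbb P(|\Theta(\xi)|\ge t)\le\mathbb P(V(\xi)\ge c\,g(t))+Ce^{-ct}. \tag{A5}
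$$
*Consequently, $\mathbb E|\Theta(\xi)|^2\le C(1+r^2)$.*

**Proof of Lemma A2.** Condition on the $a_j$ and $u_j$. Call a finite set $A$ of rows admissible if the problem with only these Poisson rows has a unique solution $\theta_A$, and $A\subset Z(\theta_A)$. By convexity, the full problem has a unique solution with active set $A$ exactly when $A$ is admissible and no other row lies in $Z(\theta_A)$.

On admissible sets of size $k$, the active set therefore has law $e^{-\nu(Z(\theta_A))}\nu^{\otimes k}(dA)/k!$. The same expression for the intensity $(1+\kappa)\nu$ has total mass at most one. This proves (a).

For (b), note that $\nu(Z(\theta))=\int|w^\top\theta|\,d\mu\ge c_1|\theta|$. Put $k=c_1t/4$ and $\varepsilon=\min(k/(16p),1/2)$. Each of the following events has probability at most $Ce^{-ck}$.

- $|\Theta(\xi)|\ge t$ and at most $k$ rows are active. This follows from (a) with $\kappa=-1/2$.
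- More than $k/4$ Poisson rows have $y_i\le k/16$. Their number is Poisson with mean $k/8$.
- More than $k/4$ of the $p$ rows through $\Theta(\xi)$ have a coefficient within $\varepsilon$ of $\{0,1\}$. By Lemma A1(a), their number is binomial with mean at most $k/8$.

An active row that does not pass through $\Theta(\xi)$ has coefficient $1$. Outside the three events, $|\Theta(\xi)|\ge t$ thus gives at least $k/2$ rows with $y_i\ge k/16$ and $U_i\ge\varepsilon$. By (A1), $V(\xi)\ge c\,g(t)$, which proves (A5).

Integrating (A5) gives $\mathbb Eg(|\Theta(\xi)|)\le C(|\xi|^2+1/p)\le Cg(r')$, where $r'=\max(r,1)$. The last claim follows from $t^2\le r'^2(1+g(t)/g(r'))$. $\square$

**Lemma A3.** *(a) $\mathbb E|v^\top\Theta(\xi)|\le|v||\xi|$. The expected total variation of $\Theta$ on a segment of length $l$ is at most $l\sqrt p$.*

*(b) Under (D), for $0\le u\le1$,*
$$
\mathbb E|\Theta(uw)|^2+\mathbb E\big(w^\top\Theta(uw)-u|w|^2\big)^2\le C(1+up)^{4/3}.
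$$

**Proof of Lemma A3.** Convolve $V$ with a smooth probability density supported in a ball of radius $\varepsilon$. By Lemma A1, the Hessian $H$ of the result is a smooth, square-integrable, stationary field. It is positive semidefinite and has mean $I$. Moreover,
$$
\Theta_\varepsilon(\xi):=\int_0^1H(s\xi)\xi\,ds\to\Theta(\xi)\quad\text{almost surely as }\varepsilon\to0.
$$
We have $|v^\top H\xi|^2\le(v^\top Hv)(\xi^\top H\xi)$ and $|H\xi|^2\le(\operatorname{tr}H)\,\xi^\top H\xi$. Cauchy–Schwarz and Fatou's lemma give the first bound in (a), and also $\mathbb E|\Theta(\xi)|\le\sqrt p\,|\xi|$. Refining partitions of the segment gives the bound on the total variation.

The first term in (b) is bounded by Lemma A2. For the second, use the spectral representation
$$
H(\xi)-I=\int e^{i\xi^\top k}\,\mathcal Z(dk).
$$
The matrix $\mathcal Z$ is symmetric, and $\partial_lH_{jm}=\partial_jH_{lm}$ implies $k_l\mathcal Z_{jm}=k_j\mathcal Z_{lm}$. Hence $\mathcal Z=\hat k\hat k^\top\operatorname{tr}\mathcal Z$ away from zero, where $\hat k=k/|k|$. There is no atom at zero, by the $L^2$ convergence in Lemma A1(c). So there is a positive measure $\Lambda$ such that, for all $v$ and $\xi$,
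$$
\mathbb E\big(v^\top(\Theta_\varepsilon(\xi)-\xi)\big)^2=\int(v^\top\hat k)^2\,|e^{i\xi^\top k}-1|^2\,\Lambda(dk).
$$
The fourth-moment bound and the Paley–Zygmund inequality give
$$
\mathbb E\big[(w^\top\hat k)^2|e^{iuw^\top k}-1|^2\big]\le C\min(1,u^2|k|^2)\le\frac Cu\int_0^u\mathbb E|e^{isw^\top k}-1|^2\,ds .
$$
Integrating against $\Lambda$, we obtain
$$
\mathbb E\big(w^\top\Theta_\varepsilon(uw)-u|w|^2\big)^2\le C\sup_{s\le u}\mathbb E|\Theta_\varepsilon(sw)-sw|^2\le C\sup_{s\le u}\mathbb E|\Theta(sw)|^2 .
$$
The last step uses Jensen's inequality, stationarity and $\mathbb E\Theta(\xi)=\xi$. Fatou's lemma finishes the proof. $\square$

**Lemma A4.** *Under (D), if $p\to\infty$ and $|\xi|/\log p\to\infty$, then $2V(\xi)/|\xi|^2\to1$ in $L^1$.*

**Proof of Lemma A4.** Let $B(\zeta)=V(\zeta+\xi)+V(\zeta-\xi)-2V(\zeta)$ and $B=B(0)$. Then $\mathbb EB=|\xi|^2$ and
$$
B=\int_0^1\xi^\top(\Theta(s\xi)-\Theta(-s\xi))\,ds.
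$$
We first show that
$$
\operatorname{Var}B\le C|\xi|^3\log p\qquad(|\xi|\ge1). \tag{A6}
$$

Between the tilts $-s\xi$ and $s\xi$, the changes of the coefficients, multiplied by the row vectors, sum to $2s\xi$. Take the scalar product with $B\xi$, and apply Lemma A1(b) and (A2). With $\phi_s(u)=w^\top\Theta(s\xi-uw)$, this gives
$$
2s|\xi|^2\,\mathbb EB=\mathbb E\Big[\xi^\top w\int_0^1\!\!\int_{\phi_{-s}(u)}^{\phi_s(u)}B^+(y)\,dy\,du\Big], \tag{A7}
$$
where $B^+(y)$ is the second difference of $V^+$. The bounds below also establish absolute integrability.

Integrated over $s\in[0,1]$, the left side of (A7) is $(\mathbb EB)^2$. Suppose that $B^+(y)$ is replaced by $B(-uw)$ on the right. By stationarity and $\mathbb Eww^\top=I$, that side becomes $\mathbb E[\xi^\top(\Theta(s\xi)-\Theta(-s\xi))B]$, whose integral is $\mathbb EB^2$. So $\operatorname{Var}B$ is the error made in this replacement.

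We have $|B^+(y)-B(-uw)|\le G_1+G_{-1}+2G_0$, where
$$
G_t=V(t\xi-uw)+uy-V^+(t\xi)=\int_u^1(\phi_t(v)-y)_+\,dv+\int_0^u(y-\phi_t(v))_+\,dv.
$$
The integral of $G_t$ over the values of $y$ between $\phi_{-s}(u)$ and $\phi_s(u)$ is at most
$$
\frac12\sum_\pm\Big[\int_u^1(\phi_t(v)-\phi_{\pm s}(u))_+^2\,dv+\int_0^u(\phi_{\pm s}(u)-\phi_t(v))_+^2\,dv\Big].
$$
By stationarity, the conditional mean of each of these integrals given $w$ is at most
$$
e_a(w):=\mathbb E\Big[\int_0^1(w^\top\Theta(a\xi-vw))_+^2\,dv\,\Big|\,w\Big]
$$
for some $|a|\le2$ that depends only on $s$, $t$ and the term. Identity (5) gives $\mathbb Ee_a(w)\le2|\xi|^2$. Monotonicity gives $e_a(w)\le\mathbb E[(w^\top\Theta(a\xi))^2|w]$. Splitting at $|\xi^\top w|=M|\xi|$, and using (D) and Lemma A2, we find
$$
\operatorname{Var}B\le C\sup_{|a|\le2}\mathbb E\big[|\xi^\top w|\,e_a(w)\big]\le CM|\xi|^3+C|\xi|(1+r^2)e^{-cM}.
$$
Since $r^2\le p|\xi|^2$, the choice $M=C\log p$ proves (A6).

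Now fix an integer $k$, and let $B_j$ be the second difference of $V$ at $j\xi/k$ with step $\xi/k$. Then
$$
V(\xi)=kV(\xi/k)+\sum_{j=1}^{k-1}(k-j)B_j .
$$
By (A6) and stationarity, $k^2B_j/|\xi|^2\to1$ in $L^2$. The first term is nonnegative, with mean $|\xi|^2/(2k)$. Let $k\to\infty$. $\square$

**Proof of Theorem 2(ii).** Write $\Theta=\Theta(\xi)$. By Lemma A1(a), $\xi^\top\Theta-V(\xi)$ has the law of $V(-\xi)$. So Lemma A4 gives the second limit.

For the first limit, we show that
$$
\mathbb E[\mathcal N(\Theta)\chi(\Theta)]=|\xi|^2\big(\mathbb E\chi(\Theta)+o(1)\big) \tag{A8}
$$
whenever $0\le\chi\le2$ and $\chi$ is $C/r$-Lipschitz. By (4) and the convexity of $\mathcal N$, this applies to $\chi=\min(\mathcal N/|\xi|^2,2)$, as well as to $\chi=1$. With $X=\mathcal N(\Theta)/|\xi|^2$, it follows that $\mathbb E[(X-1)(\min(X,2)-1)]\to0$. Hence $X\to1$ in $L^1$.

*Step 1: truncation.* Put $T=r\log^{5/4}p$ if $|\xi|\le p$, and $T=\infty$ otherwise. In the first case, $|\Theta|=O_P(r)$ and (D) imply that $\nu(Z(\Theta)\cap\{y>T\})\to0$ in probability. Apply Lemma A2(a) with $\kappa=\varepsilon^{-1}\mathbf 1_{y>T}$. The probability that this measure is at most $\varepsilon$ while some active row has $y_i>T$ is at most $e\varepsilon$.

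Thus, in both cases, $V_T=\sum_{y_i\le T}y_iU_i$ equals $V(\xi)$ with probability tending to one. As $0\le V_T\le V(\xi)$, Lemma A4 gives $2V_T/|\xi|^2\to1$ in $L^1$. Apply the Mecke formula to $2\mathbb E[V_T\chi(\Theta)]$. In the notation (A4),
$$
|\xi|^2(\mathbb E\chi(\Theta)+o(1))=4\,\mathbb E\int_0^T\!\!\int_0^1y\,\mathbf 1\{y+S(u)<D\}\,\chi(\Theta_y^+)\,du\,dy. \tag{A9}
$$
On the other hand, by the symmetry of $\mu$,
$$
\mathbb E[\mathcal N(\Theta)\chi(\Theta)]=4\,\mathbb E\int_0^\infty\!\!\int_0^1y\,\mathbf 1\{y+u|w|^2<D\}\,\chi(\Theta)\,du\,dy. \tag{A10}
$$
We compare the two right sides. Given $w$, the variable $S(u)$ has the law of $w^\top\Theta(uw)$, so Lemma A3(b) applies to it.

*Step 2: tails.* For a large enough constant $C_1\ge1$, Chebyshev's inequality gives
$$
\int_0^1\mathbb P(S(u)<up/C_1)\,du\le Cp^{-2/3}.
$$
If $|\xi|\le p$, the event inside this integral contributes to (A9) at most
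$$
CT^2p^{-2/3}=C|\xi|^{4/3}\log^{5/2}p=o(|\xi|^2).
$$
Likewise, $\{|w|^2<p/C_1\}$ contributes $O(r^2/p)=o(|\xi|^2)$ to (A10).

Apart from these contributions, the region outside the box $\{y\le Mr,\ u\le C_1Mu_*\}$ contributes at most
$$
C\,\mathbb E[g(|D|)\mathbf 1_{|D|>Mr}]
$$
to either integral. This bound holds directly when $|\xi|>p$, since then $u_*=1$.

By (A5) and Lemma A4, $g(|\Theta|)/|\xi|^2$ is uniformly integrable. So is $g(|D|)/|\xi|^2$, because $g(|D|)\le g(|\Theta|)(1+|D|^3/|\Theta|^3)$ and $w$ is independent of $\Theta$. After division by $|\xi|^2$, the tails therefore vanish as $p\to\infty$ and then $M\to\infty$.

*Step 3: the indicators.* On the box, $up\le C_1Mr$, so $\mathbb E|S(u)-u|w|^2|=O(r^{2/3})$. Replacing $S(u)$ by $u|w|^2$ costs $O(u_*r^{5/3})=o(|\xi|^2)$.

*Step 4: the weights.* It remains to prove that
$$
\frac1r\int_0^{Mr}\min\big(|\Theta_y^+-\Theta|/r,1\big)\,dy\to0\quad\text{in probability}. \tag{A11}
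$$
Let $\bar u=\min(M'u_*,1)$. If $\bar u<1$, then $S(\bar u)\ge cM'r-o_P(r)$, while $D=O_P(r)$. For large $M'$, we thus have $U_y\le\bar u$ for all $y>0$, with probability arbitrarily close to one.

Divide $[0,\bar u]$ into $k$ equal blocks. At the grid points, Lemma A3(b) gives $|\Theta(\xi-uw)-\Theta|=o_P(r)$ and $S(u)=u|w|^2+o_P(r)$. By (A2), the set of $y$ for which $U_y$ is interior to a given block has length at most $CM'r/k+o_P(r)$. For these $y$, Lemma A1(a) bounds $|\Theta_y^+-\Theta|$ by $o_P(r)$ plus the variation of $u\mapsto\Theta(\xi-uw)$ on that block. By Lemma A3(a), these variations have total expectation at most $p\bar u\le M'r$.

The left side of (A11) is therefore at most $o_P(1)$ plus a nonnegative variable with mean at most $CM'^2/k$. Letting $k\to\infty$ proves (A11), and hence (A8). $\square$

**Proof of Proposition 1.** Put $\sigma=N^{1/4}$ and $\varrho=N^{3/20}$. Let $\gamma'$ be an independent standard normal vector in $\mathbb R^d$, and write $\gamma=(\gamma_0,\gamma')$. Up to a constant,
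$$
\widetilde L(\theta):=L_q(\theta)-\sigma(0,\gamma')^\top\theta=L_{q_0}(\theta)-\zeta^\top\theta,\qquad\zeta=\sigma\big(\gamma_0\bar x+(0,\gamma')\big).
$$

*Step 1: localization.* The population Hessian $J_\theta=\mathbb E[Kf(x^\top\theta|K,z)xx^\top]$ satisfies $\|J_\theta-J\|\le C|\theta-\theta_0|$. So the expected increase of $L_{q_0}$ at a small distance $t$ from $\theta_0$ is at least $cNt^2$. By symmetrization and contraction, its largest fluctuation on that ball has mean at most $Ct\sqrt{Np}$. Also, $|\zeta|=o_P(\sqrt N)$. By convexity, the minimizers of $L_q$ and $\widetilde L$ are within $O_P(\sqrt{d/N})$ of $\theta_0$.

*Step 2: the extra tilt is undetectable.* Call an observation *far* if $R-x^\top\theta_0>N^{-1/8}$ and $|z|^2\le C_0d$. On the ball $|\theta-\theta_0|\le N^{-1/4}$, far observations enter $L_q$, up to a constant, only through $-q\sum_{\rm far}K_ix_i^\top\theta$.

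By (B3), the first inequality defining a far observation has conditional probability at least $c$ given $(K,z)$. By (B2), the law of $Kx$ for a far observation therefore has overlap at least $c$ with its translate by $(0,v)$, whenever $|v|\le d^{-2}$. This law then has a mixture component, of weight at least $c$, that contains an independent Bernoulli$(1/2)$ multiple of $(0,v)$. This is Mineka's coupling device [21].

Condition on $\gamma$, on the set of far indices, and on all other observations. Outside an event of probability $Ce^{-cN}$, the sum over far observations contains a binomial multiple of $(0,v)$ with at least $cN$ trials. Translating the sum by $(0,v)$ thus costs $O(N^{-1/2})$ in total variation. The extra tilt requires $O_P(\sigma d^{5/2})$ such translations, and $\sigma d^{5/2}N^{-1/2}\to0$.

Hence the restrictions of $L_q$ and $\widetilde L$ to the ball, modulo constants, have laws at total variation distance $o(1)$. By Step 1, it suffices to treat $\widetilde L$.

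*Step 3: the exact law.* Given the covariates, $\zeta$ has density $W=\sigma^{-p}\bar K^{-1}\varphi(\gamma)$. Here $\bar K=N^{-1}\sum_iK_i$, and $\varphi$ is the standard normal density on $\mathbb R^p$. Almost surely, $\widetilde L$ has a unique minimizer $\theta$, which interpolates a set $\mathcal I$ of exactly $p$ observations. The optimality equation is
$$
\zeta=\sum_iK_i(u_i-q_0)x_i,
$$
where $u_j\in(0,1)$ on $\mathcal I$, and $u_i=\mathbf 1\{R_i<x_i^\top\theta\}$ elsewhere.

Change variables from $(R_{\mathcal I},\zeta)$ to $(\theta,u_{\mathcal I})$. The Jacobian is $\det(X_{\mathcal I})^2\prod_{\mathcal I}K_j$. The joint law becomes $W\,d\mathbb Q$ for a $\sigma$-finite measure $\mathbb Q$. Under $\mathbb Q$, given $\theta$ and $\mathcal I$, the following are independent:

- the interpolated covariates, with density proportional to $\det(X_{\mathcal I})^2\prod_{\mathcal I}K_jf(x_j^\top\theta|K_j,z_j)$ with respect to their product law;
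- the $u_j$, $j\in\mathcal I$, which are i.i.d. uniform;
- the other $N-p$ observations, which are i.i.d. with law $P$.

*Step 4: removing $W$.* Call a non-interpolated observation *near* if $N|R-x^\top\theta|\le\varrho|x|$. Given $\theta$ and $\mathcal I$, draw a fresh copy of the three items above from $\mathbb Q$. Exchange the first two items with their copies. Exchange any other observation with its copy if either of the two is near. This defines an involution $\iota$ that preserves the extended measure $\mathbb Q$. After the exchange, the interpolated and near observations are exactly those of the fresh copy.

We bound the change in $W$ under the true law. Fix everything except $R_i$. The values of $R_i$ that give a positive residual form a half-line on which $\theta$ is constant, and the same holds for negative residuals. So, given the covariates, observation $i$ is near with probability at most $C\varrho|x_i|/N$. This bound also holds for the fresh copy. The norms of all near observations thus sum to $O_P(\varrho d)$, and their number is $O_P(\varrho\sqrt d)$.

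The largest norm among the old observations and the non-interpolated fresh ones is $O_P(\sqrt d\log N)$. A fresh interpolated covariate has density at most $C|x|^2/p$ with respect to its law under $P$ when $\theta$ is close to $\theta_0$, so its mean norm is $O(\sqrt d)$. The exchange therefore changes $\zeta$ and $N\bar x$ by $O_P(N^{1/5}\log N)$. It changes $\gamma$ by $O_P(N^{-1/20}\log N)$, while $|\gamma|=O_P(N^{1/40})$.

It follows that $W\circ\iota/W\to1$ in probability. The total variation distance between the true law and its image under $\iota$ is $\mathbb E(1-W\circ\iota/W)_+$, which tends to zero. So we may use the fresh interpolated and near observations.

*Step 5: identification.* Put $y=N(R-x^\top\theta)$. The fresh near observations form a binomial process with success probability $o(1)$. It is within $o(1)$ in total variation of the Poisson process with the same intensity. On $\{|y|\le\varrho|x|\}$, that intensity differs from $f_0\,dP\,dy$ by $O_P(\varrho dN^{-1/4})=o_P(1)$ in total variation norm.

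For the interpolated observations, $\det J_\theta/\det J\to1$ and $\prod_{\mathcal I}f(x_j^\top\theta|K_j,z_j)/f_0(K_j,z_j)\to1$ in probability. We may thus replace $\theta$ by $\theta_0$ in their density as well.

Finally, the optimality equation gives, for $|\vartheta|\le\varrho$,
$$
N[\widetilde L(\theta+\vartheta/N)-\widetilde L(\theta)]=\sum_{\mathcal I}K_j\big[(x_j^\top\vartheta)_+-u_jx_j^\top\vartheta\big]+\sum_{\rm near}K_i\big(\operatorname{sgn}(y_i)x_i^\top\vartheta-|y_i|\big)_+ .
$$
Multiply by $c_0$, and use the vectors $\pm c_0^{1/2}J^{-1/2}Kx$ and the heights $c_0K|y|$. The first sum is unchanged by $(x_j,u_j)\mapsto(-x_j,1-u_j)$, so its vectors may be symmetrized. The result is $\Phi(c_0^{1/2}J^{1/2}\vartheta)$. $\square$

**Proof of Corollary 1.** By (2), the two tilts are $\pm Nb\,\mathbb E[Kx]$, up to errors of size $O_P(Nb\sqrt{d/N})=O_P(N^{-1/4})$. Also, $c\le|\mathbb E[Kx]|\le C$ and $\widehat\theta{}'_q=\vartheta/(2Nb)$. The first two claims follow from Theorem 1(iii) and (i).

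If $Nb=o(d)$, the second limit in (3) gives $\int Kx^\top\vartheta\,dP=O_P(Nb)=o_P(|\vartheta|)$. By (B2), $\int K|x^\top\vartheta|\,dP\ge c|\vartheta|$. Hence $\int K(x^\top\vartheta)_-\,dP\ge c|\vartheta|/3$ with probability tending to one. Cauchy–Schwarz gives the last claim. $\square$

**Proof of Corollary 2.** The bound on $|\widehat\theta_q-\theta_0|$ is part of Proposition 1. The proof of Theorem 1 is unchanged when one or two observations are removed. Since the theorem holds along every admissible sequence of tilts, it also holds for independent random tilts that are admissible with probability tending to one.

For $i=1,2$, put $\eta_i=K_i(q_0-\mathbf 1\{R_i<x_i^\top\theta_0\})x_i$. With probability tending to one, the residual of observation $i$ has constant sign on the ball $|\theta-\theta_0|\le N^{-1/4}$. Adding this observation then acts as the tilt $\eta_i+O_P(N^{-3/4}\sqrt d)$. By (B2) and $x_1^\top x_2=O_P(\sqrt d)$, both $|\eta_1|$ and $|\eta_1-\eta_2|$ are $\asymp_P\sqrt d$.

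Apply Theorem 1(i) to the sample without observation $1$, with tilts $0$ and $\eta_1$. This gives the first claim. Applying it to the sample without observations $1$ and $2$, with tilts $\eta_1$ and $\eta_2$, gives
$$
|\widehat\theta_q^{(-1)}-\widehat\theta_q^{(-2)}|\asymp_Pd^{2/3}/N.
$$
By exchangeability and Markov's inequality, with probability tending to one the lower bound holds for at least half of all pairs. The result follows from
$$
\operatorname{tr}\widehat\Sigma_{\rm jack}=\frac{N-1}{2N^2}\sum_{i,j}|\widehat\theta_q^{(-i)}-\widehat\theta_q^{(-j)}|^2 .\qquad\square
$$
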